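\documentclass[11pt,letterpaper]{article}
\usepackage[textwidth=6.4in,top=0.9in,bottom=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\title{\bfseries The Critical Slope for Gradient Orthogonalization:\\
A Short Proof by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In Su's isotropic curvature model, a polar update becomes exactly optimal once the displacement penalty has a sufficiently sharp kink. Zeng proved that the normalized critical slope has order $(1+\|T-I\|_F)/\sqrt{\det T}$, where $T$ carries the gradient spectrum rescaled to mean one. We give a short, self-contained proof. Integration by parts shows that the anisotropy of a Gaussian vector on a quadratic cone transforms by an exact scalar factor under exponential tilting. Applying this identity to one cone gives the upper bound, and applying it to another gives the lower bound. No small-ball or anticoncentration estimate is needed. The two constants improve from about $4.6\cdot10^{-5}$ and $2\cdot10^5$ to $1/7$ and $6$.
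\end{abstract}

\section{The Critical Slope and Its Density Problem}\label{sec:intro}
A polar update replaces every singular value of a gradient by one common step length. Let $G\in\mathbb R^{m\times n}$ have full column rank. Write $G=PS$ with $S=(G^\top G)^{1/2}$, and put $\tau=\tr S$. The model of \citet{su} scores an update $Q$ by
\[
 J(Q)=-\langle G,Q\rangle+\E H(\|Q\zeta\|_2),
\]
where $\langle G,Q\rangle=\tr(G^\top Q)$, the input $\zeta$ is uniform on the unit sphere, and $H$ is convex and nondecreasing. Suppose that $H$ has left slope zero and right slope $B$ at some $c>0$. Then $cP$ minimizes $J$ exactly when $S=\E[h(\zeta)\zeta\zeta^\top]$ for some measurable $0\le h\le B$ \citep[Sec.~3.1]{xu}. The least such slope is therefore $\tau K(C)$, where $C=S/\tau$ and
\begin{equation}\label{eq:K}
 K(C)=\inf\big\{\|f\|_\infty:\ f\ge0,\ \E f(\zeta)=1,\ \E[f(\zeta)\zeta\zeta^\top]=C\big\}.
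\end{equation}
From here on we need only this definition. Put $T=nC$ and $F=\|T-I\|_F$.

\paragraph{What has been proved about $K(C)$?}
Answering a question of Su, \citet[Thm.~3.1]{zeng} showed that $K(C)\sqrt{\det T}$ lies within universal factors of $1+F$, and also between $1$ and $\min\{500n,800\sqrt{n\|T\|_{\rm op}}\}$. This is the only earlier proof that we know. It estimates how often a quadratic form falls in a short interval, and it has four technical parts. Two rotation arguments bound that probability from below, one on the sphere and one in Gaussian space (Theorems~B.3 and~C.1 there). A matrix inequality compares a tilted covariance with $T$ (also in Theorem~C.1). Finally, Fourier inversion, a second tilt and a case analysis bound the probability from above (Lemma~C.2).

\paragraph{What replaces the interval estimates?}
The optimal density in \eqref{eq:K} is uniform on the directions of a quadratic cone, whose probability is $p=1/K(C)$. We estimate the product $pF$ instead of $p$. This product is the norm of a Gaussian integral of derivatives over the cone, so it depends only on the Gaussian weight along the boundary. An exponential tilt by the form that defines the cone leaves the boundary weight unchanged, apart from normalization. We can thus tilt until the form has mean zero, without any error term, and then its second and fourth moments suffice. This removes all four parts listed above.

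\paragraph{Which ideas come from earlier work?}
We keep several elementary steps of \citet[App.~B]{zeng}: separation, the centering tilt, the comparison of determinants by AM--GM, the fourth-moment calculation, and the Gaussian integral behind $K(C)\sqrt{\det T}\ge1$. Our moment set is a multiple of the zonoid of \citet[Eq.~(4)]{xu}, and we describe its boundary by the argument of \citet{np}. Gaussian integration by parts is classical \citep{stein}. For the lower bound we pass to an extremizer and use its first variation to see that it is a quadratic threshold set. \citet[Lemma~2.1]{heilman}, adapting an argument of Khot and Naor, does the same for the degree-two Hermite weight. Our contribution is the tilting identity of Lemma~\ref{lem:tilt} as a tool for this problem, and the two deductions from it.

Section~\ref{sec:cones} introduces the cones, and Section~\ref{sec:main} states the theorem and outlines the argument. The two appendices complete the proof.

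\section{Which Weights Give Extremal Moments?}\label{sec:cones}
Let $g\sim N(0,I_n)$ and $\zeta=g/\|g\|_2$. In the space of symmetric matrices, define
\[
 \mathcal Z=\big\{\E[h(\zeta)gg^\top]:\ h\text{ measurable},\ 0\le h\le1\big\}.
\]
This set contains zero. It is convex and compact, because it is a continuous linear image of a weak-star compact convex subset of $L^\infty$. Its nonzero elements are positive definite, because hyperplanes have probability zero.

The radius $\|g\|_2$ is independent of $\zeta$, so $\E[h(\zeta)gg^\top]=n\E[h(\zeta)\zeta\zeta^\top]$. If this matrix equals $pT$ with $\tr T=n$, then $p=\E h(\zeta)$. Substituting $h=pf$ in \eqref{eq:K} gives, with the convention $1/\infty=0$,
\begin{equation}\label{eq:ray}
 1/K(C)=\max\{p\ge0:\ pT\in\mathcal Z\}.
\end{equation}

\paragraph{A linear functional is maximized by a cone.}
For a nonzero symmetric $D$, define the \emph{anisotropy} of the cone $\{x:x^\top Dx>0\}$ by
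\[
 \Gamma(D)=\E\big[(gg^\top-I)\,\mathbf 1_{\{g^\top Dg>0\}}\big].
\]
On $\mathcal Z$, the functional $\langle D,\cdot\rangle$ takes the value $\E[h(\zeta)\,g^\top Dg]$. Since $g^\top Dg\ne0$ almost surely, this is largest exactly when $h(\zeta)=\mathbf 1_{\{g^\top Dg>0\}}$ almost surely. Hence, if $\tr T=n$ and $pT\in\mathcal Z$ maximizes $\langle D,\cdot\rangle$ over $\mathcal Z$, then
\begin{equation}\label{eq:cone}
 p=\Pr(g^\top Dg>0),\qquad p\,\|T-I\|_F=\|\Gamma(D)\|_F .
\end{equation}

\section{Two-Sided Bounds for the Critical Slope}\label{sec:main}
\begin{theorem}[Critical slope with small constants]\label{thm:main}
For $n\ge2$ and every positive definite $n\times n$ matrix $C$ of trace one, with $T=nC$ and $F=\|T-I\|_F$,
\begin{equation}\label{eq:main}
 \max\{1,\ F/6\}\ \le\ K(C)\sqrt{\det T}\ \le\ 1+6F .
\end{equation}
\end{theorem}

\paragraph{Recovering both of Zeng's estimates.}
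We have $1+F\le7\max\{1,F/6\}$. Since $T\succ0$ has trace $n$, we also have $1\le\|T\|_{\rm op}\le n$ and
\begin{equation}\label{eq:F}
 F^2=\tr T^2-n\le n\|T\|_{\rm op}\le n^2 .
\end{equation}
Thus \eqref{eq:main} gives
\[
 \tfrac17(1+F)\le K(C)\sqrt{\det T}\le6(1+F),\qquad
 1\le K(C)\sqrt{\det T}\le7\sqrt{n\|T\|_{\rm op}}\le7n .
\]
These inequalities contain every assertion of \citet[Thm.~3.1]{zeng}.

\subsection*{Proof outline for Theorem~\ref{thm:main}}

\paragraph{The anisotropy of a cone is comparable to its Chernoff bound.}
Call $s\in\mathbb R$ \emph{admissible} for $D$ if $I-sD\succ0$, and put
\[
 m(D)=\inf_{s\text{ admissible}}\E e^{s\,g^\top Dg/2}
     =\inf_{s\text{ admissible}}\det(I-sD)^{-1/2}.
\]
Proposition~\ref{prop:cone} shows that $\|\Gamma(D)\|_F$ lies between $m(D)/\sqrt{30}$ and $m(D)/\sqrt2$. By \eqref{eq:cone}, it remains to compare $m(D)$ with $\sqrt{\det T}$ for suitable $D$.

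\paragraph{A separating cone gives the upper bound.}
Choose $D$ to separate $\mathcal Z$ from the part of the ray through $T$ that lies outside it. Considering the two signs of $s$ gives $m(D)\ge\sqrt{\det T}-p$ (Proposition~\ref{prop:upper}).

\paragraph{A nearly worst spectrum gives the lower bound.}
Maximize $pF-\lambda\sqrt{\det T}$ over $\mathcal Z$, with $\lambda$ just below the supremum of $pF/\sqrt{\det T}$. The first-order condition expresses $D$ explicitly in terms of $T$. One choice of $s$ then bounds $m(D)$ by a constant times $\sqrt{\det T}$ (Proposition~\ref{prop:lower}).

\section{Discussion}
\paragraph{Where does the factor $F$ come from?}
The Chernoff bound $m(D)$ can exceed the probability of a rare cone by an arbitrarily large factor. Equation~\eqref{eq:cone} and Proposition~\ref{prop:cone} identify that factor up to constants. It is the Frobenius distance from $I$ to the conditional second moment of $g$ on the cone. For the optimal cone this conditional moment is the prescribed matrix $T$, so the factor is known without estimating any density.

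\paragraph{What is left open?}
Both sides of \eqref{eq:main} equal one at a flat spectrum, but we have not optimized the constant $6$. For two equal upper eigenvalues and $n-2$ equal lower ones, the exact value in \citet[Sec.~3]{zeng} can be rewritten as $K(C)\sqrt{\det T}=1+F\sqrt{(n-2)/(2n)}$. The coefficient of $F$ in the upper bound therefore cannot be reduced below $1/\sqrt2$. Zeng's results on one-step gain gaps concern a separate question, which we do not revisit.

\paragraph{Research disclosure.}
An AI model developed and wrote this argument. No step relies on numerical computation.

\appendix
\section*{Guide to the Appendices}
Appendix~\ref{app:cone} proves the tilting identity and the estimate for one cone. Appendix~\ref{app:bounds} combines that estimate with \eqref{eq:ray} and \eqref{eq:cone} to prove Theorem~\ref{thm:main}. Throughout, $y_+=\max(y,0)$.

\section{The Anisotropy of a Quadratic Cone}\label{app:cone}

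\begin{lemma}[Tilting identity]\label{lem:tilt}
Let $D\ne0$ be symmetric, let $s$ be admissible, and put $D_s=D(I-sD)^{-1}$. Then
\[
 \Gamma(D)=\det(I-sD)^{-1/2}\,\Gamma(D_s).
\]
\end{lemma}
\begin{proof}
By rotation invariance we may take $D=\operatorname{diag}(d_1,\dots,d_n)$. Changing the sign of one coordinate shows that both sides are diagonal. Put $q(x)=x^\top Dx$. In the integral defining $\Gamma(D_s)_{ii}$, substitute $g=(I-sD)^{1/2}x$. Then $g^\top D_sg=q(x)$, and
\begin{align*}
 \frac{(2\pi)^{n/2}\,\Gamma(D_s)_{ii}}{\sqrt{\det(I-sD)}}
 &=\int_{\{q>0\}}\big((1-sd_i)x_i^2-1\big)\,e^{-\|x\|_2^2/2+sq(x)/2}\,dx\\
 &=-\int_{\{q>0\}}\partial_i\Big[x_i\,e^{-\|x\|_2^2/2}\,e^{sq(x)/2}\Big]\,dx .
\end{align*}
This differs from its value at $s=0$ by
\[
 -\int_{\mathbb R^n}\partial_i\Big[x_i\,e^{-\|x\|_2^2/2}\big(e^{sq(x)_+/2}-1\big)\Big]\,dx .
\]
On each line in direction $i$, the bracket is continuous and piecewise smooth. It and its derivative have Gaussian decay on $\mathbb R^n$, since $I-sD\succ0$. Integrating first in $x_i$ therefore gives zero.
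\end{proof}

\begin{proposition}[Anisotropy and the Chernoff bound]\label{prop:cone}
For every nonzero symmetric $D$,
\[
 \frac{m(D)}{\sqrt{30}}\le\|\Gamma(D)\|_F\le\frac{m(D)}{\sqrt2}.
\]
\end{proposition}
\begin{proof}
If $D$ is semidefinite, the indicator in $\Gamma(D)$ is almost surely constant, and $\det(I-sD)$ is unbounded over admissible $s$. All three terms then vanish.

Otherwise the admissible $s$ form a bounded open interval. The function $\det(I-sD)$ is positive there and vanishes at both ends. Choose $s$ to maximize it. Its logarithmic derivative is $-\tr D_s$, so $\tr D_s=0$. Lemma~\ref{lem:tilt} gives $\Gamma(D)=m(D)\Gamma(D_s)$, and it remains to bound $\|\Gamma(D_s)\|_F$.

Let $N$ be symmetric with $\|N\|_F=1$ and eigenvalues $b_i$. The centered variable $X=g^\top Ng-\tr N$ has the law of $\sum_ib_i(g_i^2-1)$. Since $\E(g_i^2-1)^2=2$ and $\E(g_i^2-1)^4=60$, we have $\E X^2=2$ and $\E X^4=12+48\sum_ib_i^4\le60$. By H\"older's inequality,
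\[
 \frac1{\sqrt{30}}\le\frac{(\E X^2)^{3/2}}{2(\E X^4)^{1/2}}
 \le\frac{\E|X|}2=\E X_+\le\frac{(\E X^2)^{1/2}}2=\frac1{\sqrt2}.
\]
Now $\langle N,\Gamma(D_s)\rangle=\E[X\mathbf 1_{\{g^\top D_sg>0\}}]\le\E X_+$. Equality holds for $N=D_s/\|D_s\|_F$, because $\tr D_s=0$. Taking the supremum over $N$ gives $1/\sqrt{30}\le\|\Gamma(D_s)\|_F\le1/\sqrt2$.
\end{proof}

\section{From One Cone to the Critical Slope}\label{app:bounds}
Since $\sqrt{30}<6$ and $e^2/\sqrt2<6$, the next two propositions and \eqref{eq:ray} give Theorem~\ref{thm:main}.

\begin{proposition}[Upper bound]\label{prop:upper}
In the setting of Theorem~\ref{thm:main}, $K(C)\sqrt{\det T}\le1+\sqrt{30}\,F$.
\end{proposition}
\begin{proof}
Let $p=1/K(C)\ge0$. By \eqref{eq:ray}, $pT\in\mathcal Z$, and the convex sets $\mathcal Z$ and $\{tT:t>p\}$ are disjoint. Hence there is a nonzero symmetric $D$ with $\langle D,M\rangle\le t\langle D,T\rangle$ for all $M\in\mathcal Z$ and $t>p$. Taking $M=0$ gives $\langle D,T\rangle\ge0$. Letting $t\downarrow p$ shows that $pT$ maximizes $\langle D,\cdot\rangle$ over $\mathcal Z$, so \eqref{eq:cone} applies.

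Let $s$ be admissible. If $s\ge0$, the positive definite matrix $T^{1/2}(I-sD)T^{1/2}$ has trace $n-s\langle D,T\rangle\le n$. By AM--GM its determinant is at most one, so $\det(I-sD)^{-1/2}\ge\sqrt{\det T}$. If $s<0$, then
\[
 \det(I-sD)^{-1/2}=\E e^{s\,g^\top Dg/2}\ge\Pr(g^\top Dg\le0)=1-p\ge\sqrt{\det T}-p,
\]
because $\det T\le1$. The two cases, Proposition~\ref{prop:cone} and \eqref{eq:cone} give
\[
 \sqrt{\det T}-p\le m(D)\le\sqrt{30}\,pF .
\]
In particular $p>0$, and dividing by $p$ proves the claim.
\end{proof}

\begin{proposition}[Lower bounds]\label{prop:lower}
For nonzero $M\in\mathcal Z$, put $p=\tr M/n$, $T=M/p$ and $F=\|T-I\|_F$. Then
\[
 p\le\sqrt{\det T},\qquad pF\le\frac{e^2}{\sqrt2}\sqrt{\det T}.
\]
\end{proposition}
\begin{proof}
Write $M=\E[h(\zeta)gg^\top]$ and $Y=g^\top(I-T^{-1})g/2$. Since $e^Y\ge h(\zeta)(1+Y)$,
\[
 \sqrt{\det T}=\E e^Y\ge\E[h(\zeta)(1+Y)]=p+\tfrac p2\tr(T-I)=p .
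\]
This is the first bound. Together with \eqref{eq:F}, it shows that the supremum $\Lambda$ of $pF/\sqrt{\det T}$ over $\mathcal Z\setminus\{0\}$ is at most $n$. We must prove $\Lambda\le e^2/\sqrt2$, and may assume $\Lambda>0$.

\emph{Choosing the cone.}
Fix $0<\lambda<\Lambda$, and consider the following continuous function of $M\succ0$:
\[
 \Psi(M)=pF-\lambda\sqrt{\det T}=\|M-pI\|_F-\lambda\,p^{-n/2}\sqrt{\det M}.
\]
It is positive somewhere on $\mathcal Z\setminus\{0\}$, and $\Psi(M)\le np\to0$ as $M\to0$. By compactness of $\mathcal Z$, it attains a positive maximum on $\mathcal Z\setminus\{0\}$. From now on, $M=pT$ is a maximizer. Then $F>0$, so $\Psi$ is differentiable at $M$. Put
\[
 N=\frac{T-I}F,\qquad \kappa=\frac{2pF}{\lambda\sqrt{\det T}},
 \qquad\text{so that}\quad 2<\kappa\le\frac{2\Lambda}\lambda .
\]
Differentiating, with $p=\tr M/n$, gives
\[
 \nabla\Psi(M)=N+\frac{\lambda\sqrt{\det T}}{2p}(I-T^{-1})=\frac F\kappa D,
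 \qquad\text{where}\quad D=I-T^{-1}+\frac\kappa FN .
\]
Since $T=I+FN$, we have $DT=(F+\kappa/F)N+\kappa N^2$. This matrix has trace $\kappa$, so $D\ne0$. As $\mathcal Z$ is convex, the first-order condition says that $M$ maximizes $\langle D,\cdot\rangle$ over $\mathcal Z$. Equation~\eqref{eq:cone} and Proposition~\ref{prop:cone} yield
\begin{equation}\label{eq:lambda}
 \lambda\sqrt{\det T}<pF\le m(D)/\sqrt2 .
\end{equation}

\emph{Choosing the tilt.}
Take $s=(1+\kappa/F+\kappa/F^2)^{-1}\in(0,1)$. Then $s(F+\kappa/F)=F-s\kappa$, so
\[
 (I-sD)T=I+s\kappa(N-N^2).
\]
The eigenvalues $b_i$ of $N$ satisfy $\sum_ib_i=0$, $\sum_ib_i^2=1$ and $-1/F<b_i\le1$, where the strict inequality uses $T\succ0$. The eigenvalues of $(I-sD)T$ are $1+x_i$ with $x_i=s\kappa b_i(1-b_i)$, and
\[
 x_i\ge-s\kappa\Big(\frac1F+\frac1{F^2}\Big)=s-1,\qquad
 \sum_ix_i=-s\kappa,\qquad
 \sum_ix_i^2\le s^2\kappa^2\Big(1+\frac1F\Big)^2\le s\kappa^2 .
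\]
The last step uses $\kappa\ge2$. The first inequality shows that $s$ is admissible, since $D$ commutes with $T\succ0$. For $x\ge s-1$ we have $x-\log(1+x)=\int_0^x\frac{t}{1+t}\,dt\le x^2/(2s)$. Summing over the $x_i$ gives
\[
 \log\det\big[(I-sD)T\big]\ge-s\kappa-\kappa^2/2\ge-\kappa-\kappa^2/2,
\]
and hence $m(D)\le e^{\kappa/2+\kappa^2/4}\sqrt{\det T}$. Substituting this in \eqref{eq:lambda} and using $\kappa\le2\Lambda/\lambda$, we obtain
\[
 \lambda\le\frac1{\sqrt2}\exp\Big(\frac\Lambda\lambda+\frac{\Lambda^2}{\lambda^2}\Big).
\]
Letting $\lambda\uparrow\Lambda$ gives $\Lambda\le e^2/\sqrt2$.
\end{proof}

\end{document}
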